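# A Short Convergence Proof for Hybrid Federated Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cascading local-global SGD (CLG-SGD), clients train in parallel, and the server averages their models and then continues training by itself. Yang and Shen gave an $\mathcal O(1/t)$ bound on its mean squared error for strongly convex losses, and identified variance reduction across the two phases as the main obstacle in the analysis. We prove their bound without any variance reduction. Within a round, every SGD step shrinks the excess of the error over one common level by the same factor, and averaging cannot increase this excess. The proof takes a few lines, invokes no outside result, and is the same for any numbers of client and server steps. It yields both of their strongly convex theorems, with the original stepsizes and starting rounds and with smaller constants, even if the clients' samples are correlated. We also show that a server stepsize of order $1/(nt)$ preserves the error bound of local SGD with $n$ clients.**

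## I. INTRODUCTION

In federated learning (FL) [1], the clients run stochastic gradient descent (SGD) and the server only averages the results. Hybrid FL lets the server train as well. Yang and Shen [2] studied a basic design of this kind, CLG-SGD, in which each aggregation is followed by SGD at the server. Their main theorem [2, Theorem 1] bounds the mean squared error for strongly convex losses with one client step per round, and [2, Theorem 2] treats several client steps. The proofs are deferred to a journal version [3]. Bian *et al.* [4] later studied non-convex losses with non-IID data and partial participation.

The route described in [2] tracks the variance through a low-noise parallel phase followed by a high-noise serial phase. It does so first for one client step and then for several. In the latter case, the standard analysis of local SGD [5], [6] also introduces a virtual averaged iterate and bounds the drift of the clients away from it.

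This paper gives a single proof that needs none of these steps. The starting observation is that the constants in [2] already pay for the full noise of a server step, and are large enough to pay for the full noise of a client step too. The two kinds of steps can therefore be treated identically, and aggregation can be handled by convexity alone.

The individual ingredients are known. The closest idea is that averaging cannot hurt in convex problems, so that local SGD matches the guarantee of single-machine SGD. This appears in Woodworth *et al.* [7, Theorem 2] and Patel *et al.* [8, Lemma 5], for function values at averaged iterates, with tuned stepsizes and no server phase. One-step inequalities such as (3) below, and the subtraction of a noise level at a constant stepsize, are standard [9], [10]. Induction on a bound $M/t$ is used in [6], [9], [11]. Our contribution is to combine these ideas with a choice of level that reduces a whole round of CLG-SGD to the inequality $t^2-1\le t^2$. We did not have access to the text of [3], so our comparison of proofs refers to the route described in [2] and to the analyses cited above.

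Section II fixes the model and Section III recalls the algorithm. Section IV contains the proof and a comparison with local SGD. Section V gives a matching example, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

**The optimization problem.** Given a dataset $\mathcal D$ of size $m$ and a differentiable loss $l$, a server and $n$ clients seek the minimizer $x^*$ of

$$f(x)=\frac1m\sum_{z\in\mathcal D}l(x;z),\qquad x\in\mathbb R^d .$$

The error of a random model $x$ is denoted by

$$e(x)\triangleq\mathbb E\|x-x^*\|^2 .$$

**SGD steps.** An SGD step with stepsize $\alpha$ replaces $x$ by

$$x^+=x-\alpha\nabla l(x;\xi), \tag{1}$$

where $\xi$ is drawn uniformly from $\mathcal D$, independently of $x$. Both the clients and the server sample in this way, which is the IID data center setting analyzed in [2]. Except in Proposition 1, the samples of different clients need not be independent of each other.

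## III. CASCADING LOCAL AND GLOBAL SGD

Let $E\ge1$ and $K\ge1$ be the numbers of client and server steps per round.

**Algorithm 1: Round $t$ of CLG-SGD [2]**

1. Each client $i$ starts from $x_t$ and takes $E$ SGD steps with stepsize $\eta_t$, reaching $x^i_{t+1}$.
2. The server forms $x^s_{t+1}=\frac1n\sum_{i=1}^n x^i_{t+1}$.
3. The server starts from $x^s_{t+1}$ and takes $K$ SGD steps with stepsize $\gamma_t$, reaching $x_{t+1}$.

Setting $\gamma_t=0$ gives local SGD. The upper bounds below start from a round $t_0$, and earlier rounds affect them only through $e(x_{t_0})$.

## IV. CONVERGENCE ANALYSIS

### A. Strongly Convex Loss Functions

We work under the three assumptions of [2], each required for all $x,y\in\mathbb R^d$ and $z\in\mathcal D$.

**Assumption 1** (Smoothness) $\|\nabla l(x;z)-\nabla l(y;z)\|\le L\|x-y\|$.

**Assumption 2** (Strong convexity) $\langle\nabla l(x;z)-\nabla l(y;z),x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$.

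**Assumption 3** (Noise) $\mathbb E\nabla l(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla l(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Averaging the first two over $z$, with $y=x^*$ and $\nabla f(x^*)=0$, gives

$$\|\nabla f(x)\|\le L\|x-x^*\|,\qquad \langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2. \tag{2}$$

In particular, $L\ge\mu$.

**Theorem 1** *Under Assumptions 1 to 3, let $\eta_t=\gamma_t=\frac{c}{\mu t}$ with $c\ge1$, and let $t_0\ge cL^2/\mu^2$ be an integer. Then, for all $n,E,K\ge1$ and all $t\ge t_0$,*

$$\mathbb E\|x_t-x^*\|^2\le\frac Mt,\qquad M\triangleq\max\left\{t_0\,\mathbb E\|x_{t_0}-x^*\|^2,\ \frac{2c\sigma^2}{\mu^2}\right\}.$$

*Proof.* Consider any step (1) with $0\le\alpha\le\mu/L^2$. Given $x$, the gradient noise has mean zero and second moment at most $\sigma^2$. Expanding the square and using (2),

$$\begin{aligned}
e(x^+)&\le\mathbb E\|x-x^*-\alpha\nabla f(x)\|^2+\alpha^2\sigma^2\\
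&\le(1-2\mu\alpha+L^2\alpha^2)\,e(x)+\alpha^2\sigma^2\\
&\le(1-\mu\alpha)\,e(x)+\alpha^2\sigma^2 .
\end{aligned}\tag{3}$$

The claim holds at $t_0$. Suppose it holds at some $t\ge t_0$, and define the *excess* $\Delta(x)\triangleq e(x)-\frac M{2t}$, so that $\Delta(x_t)\le\frac M{2t}$. Every step of round $t$ has $\alpha=\frac c{\mu t}\le\frac{\mu}{L^2}$ and $\alpha^2\sigma^2\le\frac ct\cdot\frac M{2t}$. Hence (3) gives

$$\Delta(x^+)\le\Big(1-\frac ct\Big)\Delta(x),\qquad\text{where } 0\le1-\frac ct\le1-\frac1t .$$

By convexity of $\|\cdot\|^2$, the excess of an average of models is at most the average of their excesses. Since $E+K\ge2$ and $t^2-1\le t^2$,

$$\Delta(x_{t+1})\le\Big(1-\frac ct\Big)^{E+K}\frac M{2t}\le\frac{(t-1)^2}{t^2}\cdot\frac M{2t}\le\frac{t-1}{t+1}\cdot\frac M{2t}.$$

Adding $\frac M{2t}$ to both sides gives $e(x_{t+1})\le\frac M{t+1}$. ∎

The two strongly convex theorems of [2] are the cases $c=1$ and $c=4$. In their statements $t_0$ indexes a round, so we round it up when it is not an integer.

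**Corollary 1** ([2, Theorems 1 and 2]) *Under Assumptions 1 to 3 and with $K=1$, the following bounds hold for every $t>t_0$.*

*(a) If $E=1$, $\eta_t=\gamma_t=\frac1{\mu t}$ and $t_0=L^2/\mu^2$, then*

$$\mathbb E\|x_t-x^*\|^2\le\frac{t_0}t\,\mathbb E\|x_{t_0}-x^*\|^2+\frac{C_0}t,\qquad C_0=\frac{2\sigma^2}{\mu^2}\Big(1+\frac1n\Big). \tag{4}$$

*(b) If $E>1$, $\eta_t=\gamma_t=\frac4{\mu t}$ and $t_0=4L^2/\mu^2$, then*

$$\mathbb E\|x_t-x^*\|^2\le\frac{t_0}t\,\mathbb E\|x_{t_0}-x^*\|^2+\frac{D_1}t+\frac{D_2}{t^2}+\frac{D_3}{t^3},\qquad D_1=\frac{16\sigma^2}{\mu^2}\Big(1+\frac{E^2}n\Big), \tag{5}$$

*for any $D_2,D_3\ge0$, and in particular for the values in [2].*

*Proof.* Bound the maximum in Theorem 1 by the sum, and note that $2\sigma^2/\mu^2\le C_0$ and $8\sigma^2/\mu^2\le D_1$. ∎

Thus the term $1/n$ can be deleted from (4), and the terms $E^2/n$, $D_2$ and $D_3$ can be deleted from (5). The values of $D_2$ and $D_3$ in [2] grow exponentially in $E$, whereas the noise constant in Theorem 1 does not depend on $E$.

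**What the proof avoids.** For (4), it avoids computing the variance of the aggregated gradient, and with it the independence of the clients. It also avoids composing two different recursions, because one homogeneous inequality for $\Delta$ covers both phases. For (5) the saving is larger, since the virtual iterate and the drift estimate disappear as well. The parameters $E$ and $K$ enter only through $E+K\ge2$.

### B. Comparison with Local SGD

Yang and Shen also ask when server training leaves the upper bound no worse than that of local SGD. Their sufficient condition [2, Proposition 1] is

$$\gamma_t\le\frac{2}{(L^2+1)\,n\mu t^2}. \tag{6}$$

The local SGD bound is not displayed in [2]. We take it to be (4) without the server's contribution, that is, with $2\sigma^2/(n\mu^2)$ in place of $C_0$.

This comparison, unlike Theorem 1, does use variance reduction. We also use one textbook fact [12, Theorem 2.1.5]: a convex function $f$ with $L$-Lipschitz gradient and minimizer $x^*$ satisfies

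$$\|\nabla f(x)\|^2\le L\langle\nabla f(x),x-x^*\rangle. \tag{7}$$

**Proposition 1** *Under Assumptions 1 to 3, let $E=1$, and let the clients' samples in round $t$ be independent given $x_t$. Take $\eta_t=\frac1{\mu t}$ and an integer $t_0\ge L^2/\mu^2$. If $0\le\gamma_t\le\frac1{n\mu t}$ for all $t\ge t_0$, then for every $K$ and all $t\ge t_0$,*

$$\mathbb E\|x_t-x^*\|^2\le\frac{M'}t,\qquad M'\triangleq\max\left\{t_0\,\mathbb E\|x_{t_0}-x^*\|^2,\ \frac{2\sigma^2}{n\mu^2}\right\}.$$

*Proof.* The claim holds at $t_0$. Suppose it holds at $t\ge t_0$. Since $L\eta_t\le1$, inequalities (7) and (2) give

$$\|x-x^*-\eta_t\nabla f(x)\|^2\le\big(1-\mu\eta_t(2-L\eta_t)\big)\|x-x^*\|^2 .$$

The factor on the right equals $1-\frac2t+\frac{L}{\mu t^2}\ge0$, and $L/\mu\le\sqrt t\le\frac{t+1}2$. The averaged client gradient is unbiased and has variance at most $\sigma^2/n$. Therefore

$$e(x^s_{t+1})\le\Big(1-\frac2t+\frac{t+1}{2t^2}\Big)\frac{M'}t+\frac{M'}{2t^2}=\Big(1+\frac{(t-1)^2}{t^2}\Big)\frac{M'}{2t}\le\frac{M'}{t+1}.$$

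At the server, $\gamma_t\le\mu/L^2$ and $\gamma_t\sigma^2/\mu\le\frac{M'}{2t}\le\frac{M'}{t+1}$. By (3), each server step satisfies

$$e(x^+)\le(1-\mu\gamma_t)\,e(x)+\mu\gamma_t\frac{M'}{t+1},$$

and so it preserves the bound $\frac{M'}{t+1}$. ∎

Condition (6) implies $\gamma_t\le\frac1{n\mu t}$ for all $t\ge2$, which covers every round $t\ge t_0$ unless $L=\mu$ and $t_0=1$. In [2], the order $1/t^2$ arises from asking the contraction factor and the noise term both to decrease. Here the extra contraction pays for the extra noise, so order $1/t$ suffices. As in [2], this is a comparison of upper bounds and not of actual errors.

## V. A MATCHING EXAMPLE

One might suspect that ignoring variance reduction loses a factor of $n$ in Theorem 1. With the stepsizes of (4), it does not.

**Proposition 2** *Let $d=1$ and $l(x;z)=\frac\mu2(x-z)^2$, with independent samples equal to $\pm\sigma/\mu$ with equal probability. Let $E=K=1$ and $\eta_t=\gamma_t=\frac1{\mu t}$ for $t\ge1$. Then Assumptions 1 to 3 hold with $L=\mu$, and for every $n$ and every $t\ge2$,*

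$$\mathbb E\|x_t-x^*\|^2\ge\frac{\sigma^2}{4\mu^2t}.$$

*Proof.* The assumptions follow from $\nabla l(x;z)=\mu(x-z)$. Here $x^*=0$, and a step in round $t$ is $x^+=(1-1/t)x+\xi/t$. Write $v=\sigma^2/\mu^2$. Discarding the nonnegative contribution of the client noise,

$$e(x_{t+1})\ge\Big(1-\frac1t\Big)^4e(x_t)+\frac v{t^2}.$$

In particular $e(x_2)\ge v$. If $e(x_t)\ge\frac v{4t}$, then Bernoulli's inequality gives

$$e(x_{t+1})\ge\Big(1-\frac4t\Big)\frac v{4t}+\frac v{t^2}=\frac v{4t}\ge\frac v{4(t+1)}. \qquad ∎$$

For $c=E=K=1$, the noise constant in Theorem 1 is therefore within a factor of 8 of the best possible, for every $n$. In particular, the rate $\mathcal O(1/(nt))$ mentioned in the discussion after [2, Theorem 1] cannot hold uniformly in $n$ with these stepsizes. The formal statement (4) is unaffected.

## VI. CONCLUSIONS

The strongly convex guarantees for CLG-SGD follow from one expansion of a square, the convexity of the squared norm, and a short induction. The same argument covers all numbers of clients, client steps and server steps, and it improves the constants of [2]. Variance reduction becomes relevant when the server uses a smaller stepsize, and $\gamma_t\le\eta_t/n$ then retains the local SGD bound for $E=1$. The non-convex theorems of [2] and non-IID data are outside the scope of this paper.
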